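\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Dec}{\mathsf{Dec}}

\title{Two Neurons per Output Make Generative Models Hard to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
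We study the task of learning the distribution of $F(g)$, where $g\sim\calN(0,\Id_d)$ and each output coordinate of $F$ is an unknown one-hidden-layer ReLU network. Chen, Li, and Li proved a statistical query (SQ) lower bound of $d^{\Omega(\log d/\log\log d)}$ for networks with $O(\log d/\log\log d)$ neurons per coordinate.

We prove an SQ lower bound of $2^{\Omega(d)}$ with \emph{two} neurons per coordinate, in both total variation and Wasserstein distance. Two is optimal for the latter, as one neuron per coordinate can be learned in polynomial time. Under the learning parity with noise assumption, two neurons per coordinate defeat every polynomial-time learner that outputs a sampler. With four neurons, the exponential SQ bound holds for weights in $\{-1,0,1\}$, output dimension $O(d)$, and Wasserstein error within a constant factor of trivial.

The main ingredient is a two-neuron network that evaluates a branching program with secret edge signs on a random input, while revealing nothing else about the signs.
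\end{abstract}

\section{Introduction}

Many generative models produce a sample by feeding Gaussian noise to a neural network. The corresponding learning problem is easy to state. There is an unknown network $F:\R^d\to\R^{d'}$, the learner has access to the law $D$ of $F(g)$ for $g\sim\calN(0,\Id_d)$, and it must describe some distribution close to $D$. The hypothesis need not be a network.

If each coordinate of $F$ is a single ReLU with nonnegative bias, Wu, Dimakis, and Sanghavi \cite{WDS19} give an efficient algorithm. Chen, Li, and Li \cite{CLL22} showed that a small hidden layer already causes trouble. Call the number of ReLUs in each output coordinate the \emph{size} of $F$. Their Theorem 3.1 states that for size $O(\log d/\log\log d)$ and polynomially bounded weights, a statistical query (SQ) learner needs $d^{\Omega(\log d/\log\log d)}$ queries or correspondingly small tolerance.

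Their proof uses $O(m)$ neurons to match $m$ Gaussian moments, and yields a bound of $d^{\Omega(m)}$. This is consistent with a polynomial-time algorithm for every fixed size, and in supervised learning such algorithms do exist \cite{CDGKM23}. It also leaves room for algorithms outside the SQ model. We therefore ask:
\begin{center}
\emph{How many neurons per output coordinate does it take to make learning intractable?}
\end{center}

\subsection{Our Results}

The answer is two, and at size two the SQ complexity is already exponential.

\begin{theorem}[informal, see Theorems \ref{thm:main} and \ref{thm:lpn}]\label{thm:informal}
There are networks $F:\R^d\to\R^{\poly(d)}$, each coordinate of which is a sum of two ReLUs with $\poly(d)$-bounded integer weights, for which the following hold in both total variation and Wasserstein distance.
\begin{itemize}
\item An SQ algorithm that learns $F(\calN(0,\Id_d))$ to error $0.49$ needs $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$.
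\item If learning parity with noise (LPN) is hard at some constant noise rate, then no polynomial-time algorithm learns a sampler for $F(\calN(0,\Id_d))$ to error $0.99$.
\end{itemize}
\end{theorem}

In contrast, a polynomial-time SQ algorithm learns every network of size one in Wasserstein distance, with no assumption on the signs of the biases or on conditioning (Theorem \ref{thm:one}).

One may wonder whether the hardness comes from large weights, large output dimension, or a demand for fine accuracy. At size four we can remove all three.

\begin{theorem}[informal, see Theorem \ref{thm:four}]
There are networks $F:\R^d\to\R^{O(d)}$ of size four, with all parameters in $\{-1,0,1\}$, for which an SQ algorithm needs $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$ to reach total variation error $1-e^{-cd}$ or Wasserstein error $c\sqrt d$. Here $c>0$ is an absolute constant.
\end{theorem}

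For these networks the point mass at the origin has Wasserstein error $O(\sqrt d)$. The SQ bounds compare as follows.
\begin{center}
\begin{tabular}{l|ccccc}
 & size & weights & $d'$ & TV error & lower bound\\\hline
\cite{CLL22} & $O(\frac{\log d}{\log\log d})$ & $\poly(d)$ & $O(d)$ & constant & $d^{\Omega(\log d/\log\log d)}$\\
Theorem \ref{thm:main} & $2$ & $O(d^3)$ & $O(d^4)$ & $0.49$ & $2^{\Omega(d)}$\\
Theorem \ref{thm:four} & $4$ & $O(1)$ & $O(d)$ & $1-e^{-cd}$ & $2^{\Omega(d)}$
\end{tabular}
\end{center}
The instances of \cite{CLL22} have two further features that ours lack. They are hard to tell apart from the standard Gaussian, and all their coordinates share the same nonlinear neurons. Our results concern learning, with size counted per coordinate as in their theorem.

\subsection{Our Techniques}

Two neurons have too few parameters to match many moments, so we use symmetry instead. The function $|y|=\relu(y)+\relu(-y)$ has size two. From $|g_1|$, $|g_2|$ and $|g_1+bg_2|$, where $b$ is a secret sign, one can read off $b\sgn(g_1g_2)$, which is a uniformly random bit. Along a path the latent signs telescope. If the signs at the two ends are published, the observer learns the product of the secrets on the path and nothing more.

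A fixed path hides only one bit. We let other Gaussian inputs choose the path, so that each sample reveals a random parity of the secrets. This requires the edges that were not chosen to be switched off, since a visible short cycle would leak the product of its signs. The same two neurons can serve as the switch: $\relu(w+y)+\relu(w-y)$ equals $|y|$ at $w=0$ and vanishes for $w\le-|y|$. Repeating it over a grid of biases lets the sign of one Gaussian decide whether $|y|$ is visible.

Noiseless parities are hard for SQ algorithms but yield to Gaussian elimination. For the cryptographic bound we add Gaussian noise at the start of the path, and show that its effect can be simulated from a noisy parity bit. We also need a way to make use of a learned sampler. For this we embed a noisy bilinear form, a fresh sample of which amounts to a forgery of a message authentication code.

Four neurons can encode the product of \emph{three} latent signs. This lets us replace paths by an expanding hypergraph, on which every test that depends on the secret involves $\Omega(d)$ coordinates. A constant bias sets each coordinate to zero with constant probability, so any such test is almost never available.

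\subsection{Related Work}

\paragraph{Upper bounds.} For size one, \cite{WDS19} estimates the parameters when biases are nonnegative, and shows that negative biases can make parameter estimation exponentially costly. Jalal et al.\ \cite{JKURP23} give total variation guarantees for maximum likelihood in one-layer conditional models. We include Theorem \ref{thm:one} to have an upper bound in the same model and metric as our lower bound. In the supervised setting, positive combinations of ReLUs were recently shown to be learnable in fully polynomial time \cite{DDWZ26,Zhe26}. Those results are for networks without biases. Our hard networks are also positive, though they use biases.

\paragraph{Lower bounds.} The closest work is \cite{CLL22}, which builds on the hidden direction method of \cite{DKS17}. We know of no later improvement of its bound. Cryptographic hardness of supervised learning under Gaussian inputs is known for deeper networks \cite{DV21,CGKM22}, and for one hidden layer of width $\omega(\sqrt{d\log d})$ with small label noise \cite{LZZ24}. These results need polynomially many neurons, and by \cite{CDGKM23} they have no analogue for bias-free networks with one hidden layer of constant width. The problem of learning a sampler, and the use of parities to build hard distributions, go back to Kearns et al.\ \cite{KMRRSS94}. See \cite{Nie23,RV26} for recent hardness results on learning other classes of distributions.

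\paragraph{Borrowed techniques.} The SQ hardness of parities is due to Kearns \cite{Kea98}, and our Fourier arguments follow \cite{BFJKMR94}. Masking a branching program by telescoping random group elements is Kilian's idea \cite{Kil88}; here the latent signs supply the masks. The bilinear form and the partitioning argument in Section \ref{sec:lpn} are adapted from the LPN-based authentication codes of Kiltz et al.\ \cite{KPCJV11}; see also \cite{DKPW12}. The hypergraph in Section \ref{sec:four} is a standard random sparse code in the style of Gallager \cite{Gal62}. Our contribution is to realize such structures, up to exponentially small error, with two or four ReLUs of a Gaussian.

\section{Technical Preliminaries}

\paragraph{Notation.} For a possibly randomized map $F$ and a distribution $P$, we write $F(P)$ for the law of $F(X)$ with $X\sim P$. For $u\in\{\pm1\}^n$ let $\chi_I(u)=\prod_{i\in I}u_i$, and let $\widehat f(I)=\E_u[f(u)\chi_I(u)]$. A standard Gaussian $g$ satisfies $\Pr[|g|\le t]\le t$ and $\Pr[|g|>t]\le2e^{-t^2/2}$.

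\paragraph{Neural networks.} We use the model of \cite{CLL22}.

\begin{definition}
A map $F:\R^d\to\R^{d'}$ is a \emph{network of size $S$ with $W$-bounded weights} if each output coordinate has the form $\sum_{i=1}^Ss_i\relu(\langle w_i,x\rangle+b_i)$, where $\relu(t)=\max(0,t)$, $s_i\in\{\pm1\}$, and $\|w_i\|,|b_i|\le W$. It is \emph{positive} if every $s_i$ is $1$. Its \emph{pushforward} is $F(\calN(0,\Id_d))$.
\end{definition}

\paragraph{Distances.} Let $W_1$ be Wasserstein distance for the Euclidean norm. To treat it together with total variation, define
\[
\Delta(P,Q)=\inf\Pr[\|X-Y\|_\infty>1],
\]
where the infimum is over couplings of $X\sim P$ and $Y\sim Q$. Then $\Delta\le\min(\dtv,W_1)$, so hardness for $\Delta$ implies hardness for both.

\paragraph{Statistical query lower bounds.} Given a measurable $f$ with values in $[-1,1]$, the oracle $\STAT(\tau)$ returns $\E_Df$ up to additive error $\tau$. The oracle $\VSTAT(t)$ of \cite{FGRVX17} takes $[0,1]$-valued queries and always allows error at least $1/t$. Hence each lower bound below for $\STAT(\tau)$ also holds for $\VSTAT(1/\tau)$. We use the following standard argument.

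\begin{lemma}\label{lem:sq}
Let $\{D_b\}$ be a finite family of distributions, each with a set of acceptable hypotheses, and let $b$ be uniform. Suppose that
\begin{enumerate}
\item there is a distribution $D_*$ with $\Pr_b[|\E_{D_b}f-\E_{D_*}f|>\tau]\le p_1$ for every query $f$;
\item every hypothesis is acceptable for at most a $p_2$ fraction of the $b$.
\end{enumerate}
Then there are $\STAT(\tau)$ oracles for the $D_b$ against which any algorithm making at most $q$ queries succeeds with probability at most $qp_1+p_2$.
\end{lemma}

\begin{proof}
The oracle answers $\E_{D_*}f$ when this is allowed, and $\E_{D_b}f$ otherwise. Fix the algorithm's coins. Running it on the answers $\E_{D_*}f$ produces at most $q$ queries and a hypothesis, none depending on $b$. For all but a $qp_1$ fraction of the $b$, this is also the true run.
\end{proof}

\paragraph{Signed branching programs.} A \emph{program} on $k$ variables has nodes $0,\dots,m$ and a set $\mathcal T\subseteq[m]$ of $L$ start nodes. Each node $j\ge1$ has a variable $i(j)\in[k]$ and successors $\pi(j,1),\pi(j,-1)\in\{0,\dots,j-1\}$, which may coincide. A \emph{signing} $b$ gives each edge $(j,\alpha)\in[m]\times\{\pm1\}$ a sign $b_{j,\alpha}$. On input $u\in\{\pm1\}^k$, the edge $(j,\alpha)$ is \emph{active} if $\alpha=u_{i(j)}$. Define
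\begin{equation}\label{eq:phi}
\phi_0(u)=1,\qquad \phi_j(u)=b_{j,\alpha}\,\phi_{\pi(j,\alpha)}(u)\quad\text{for }\alpha=u_{i(j)}.
\end{equation}
So $\phi_j(u)$ is the product of the signs on the active path from $j$ to $0$. For $\theta\in(0,1]$, let $P_b^\theta$ be the law of $(u,(y_t)_{t\in\mathcal T})$, where $u$ is uniform, $y_t=\phi_t(u)\epsilon_t$, and the $\epsilon_t$ are signs of mean $\theta$, independent of each other and of $u$.

\section{Statistical Query Lower Bound}

Here is the formal statement of our main result.

\begin{theorem}\label{thm:main}
For all large $d$ there is a finite family of positive networks $\R^d\to\R^{d'}$ of size two, with $d'=O(d^4)$ and $O(d^3)$-bounded integer weights, for which the following holds. Let $D$ be the pushforward of a uniformly random member. Against a suitable $\STAT(2^{-d/8})$ oracle for $D$, any algorithm making at most $2^{d/8}$ queries outputs a distribution $Q$ with $\Delta(Q,D)\le0.49$ with probability $O(2^{-d/8})$.
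\end{theorem}

It rests on the next theorem, proved in Section \ref{sec:construction}, which turns any signed branching program into a network of size two. This section needs only the noiseless case $\sigma=0$.

\begin{theorem}\label{thm:embed}
Fix a program and let $d=k+m+1+L$. Let $R$ be a positive integer with $\delta:=2de^{-R^2/8}\le10^{-3}$. Suppose either that $\sigma=0$ and $\theta=\mu=1$, or that $\theta\in(0,1]$, $\sigma\ge R^2/\theta$ is an integer, and $\mu=\frac2\pi\arctan(1/\sigma)$.

For each signing $b$ there is a positive network $F_b:\R^d\to\R^{d'}$ of size two, with $d'=O(d^3R^2)$ and $O(d^2R^2+d\sigma)$-bounded integer weights, whose pushforward $D_b$ satisfies
\begin{enumerate}
\item (Simulation) $\dtv(\Sim(P_b^\theta),D_b)\le2\delta$;
\item (Decoding) $\dtv(\Dec(Q),P_b^\mu)\le\Delta(Q,D_b)+0.005$ for every distribution $Q$ on $\R^{d'}$.
\end{enumerate}
Here $\Sim$ is a randomized map and $\Dec$ is a deterministic map. Neither depends on $b$, and both run in time $\poly(d,R,\sigma)$.
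\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n=\lfloor(d-2)/2\rfloor$. Take the program with $k=m=n$, $i(j)=j$, $\pi(j,\pm1)=j-1$ and $\mathcal T=\{n\}$. For $I\subseteq[n]$, give sign $-1$ to the edges $(j,-1)$ with $j\in I$, and sign $1$ to all others. Then $\phi_n=\chi_I$. Apply Theorem \ref{thm:embed} with $\sigma=0$ and $R=\lceil4\sqrt n\rceil$, adding an unused input if $d$ is odd. Thus $\delta\le2de^{-2n}$. Write $D_I$ for the pushforward and $P_I$ for the law of $(u,\chi_I(u))$. We check the hypotheses of Lemma \ref{lem:sq} with $\tau=2^{-d/8}$.

Let $D_*$ be the image under $\Sim$ of the uniform distribution on $\{\pm1\}^{n+1}$. Given a query $f$, write $\E f(\Sim(u,y))=f_0(u)+yf_1(u)$, so that $|f_1|\le1$. Then $\E_{D_*}f=\E f_0$, and by Part 1, $\E_{D_I}f$ is within $4\delta\le\tau/2$ of $\E f_0+\widehat{f_1}(I)$. By Parseval's identity, at most $4/\tau^2$ sets have $|\widehat{f_1}(I)|>\tau/2$. So we may take $p_1=4\tau^{-2}2^{-n}$.

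Next fix $Q$, put $Q'=\Dec(Q)$, and write $\min(1,2^nQ'(u,y))=\nu_0(u)+y\nu_1(u)$. Then $\E\nu_0\le1/2$ and $|\nu_1|\le1$. If $\Delta(Q,D_I)\le0.49$, Part 2 gives
\[
0.505\le1-\dtv(Q',P_I)=\sum_u\min\bigl(2^{-n},Q'(u,\chi_I(u))\bigr)=\E\nu_0+\widehat{\nu_1}(I).
\]
Hence $\widehat{\nu_1}(I)\ge1/200$, and by Parseval's identity we may take $p_2=200^2\,2^{-n}$. Since $n\ge(d-3)/2$, we have $2^{d/8}p_1+p_2=O(2^{-d/8})$.
\end{proof}

\begin{remark}
The distributions $D_I$ are singular, but that is not why they are hard. Let $D'$ be the convolution of $D$ with $\calN(0,\Id/d')$. A query to $D'$ can be answered by one query to $D$, and $\Delta(Q,D)\le\dtv(Q,D')+o(1)$. So the same bound holds for learning $D'$ to total variation error $0.48$.
\end{remark}

\section{Sign-Hiding Construction}\label{sec:construction}

This section proves Theorem \ref{thm:embed}.

\subsection{A Switch With Two Neurons}

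Define
\[
\psi(y,w)=\relu(w+y)+\relu(w-y).
\]
This function is even in $y$ and $2$-Lipschitz in $w$. Moreover $\psi(y,0)=|y|$, and $\psi(y,w)=0$ whenever $w\le-|y|$.

Let $K=2000d$, and let $\mathcal A$ be the set of integers in $[KR,K^2R^2]$. The input of $F_b$ consists of $z\in\R^k$, $g=(g_0,\dots,g_m)$ and $\xi\in\R^{\mathcal T}$. Put $Z_i=K^2Rz_i$. The output has three kinds of coordinates.
\begin{enumerate}
\item[(a)] The values $\relu(\ell)$ and $\relu(-\ell)$, where $\ell$ ranges over the linear forms $Z_i$ for $i\in[k]$, $Kg_0$, and $K(g_t+\sigma\xi_t)$ for $t\in\mathcal T$.
\item[(b)] The values $K|g_j|$ for $0\le j\le m$.
\item[(c)] For each edge $(j,\alpha)$ and each $a\in\mathcal A$, the value
\[
\psi\bigl(K(g_j+b_{j,\alpha}\,g_{\pi(j,\alpha)}),\ \alpha Z_{i(j)}-a\bigr).
\]
\end{enumerate}
Each is a sum of at most two ReLUs. The stated bounds on $d'$ and on the weights follow from $|\mathcal A|\le K^2R^2$ and $K=O(d)$.

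\subsection{Simulating Samples}

Let $(z,g,\xi)$ be standard Gaussian and let $u=\sgn(z)$. The signing can be absorbed into the latent variables by setting
\[
h_j=\phi_j(u)g_j,\qquad \xi'_t=\phi_t(u)\xi_t,\qquad \omega_t=h_t+\sigma\xi'_t.
\]
Given $z$, this only flips the signs of some coordinates. Therefore $(z,h,\xi')$ is standard Gaussian too. By \eqref{eq:phi},
\begin{equation}\label{eq:gauge}
g_0=h_0,\qquad |g_j|=|h_j|,\qquad g_t+\sigma\xi_t=\phi_t(u)\omega_t,
\end{equation}
and for each active edge $(j,\alpha)$,
\begin{equation}\label{eq:active}
g_j+b_{j,\alpha}\,g_{\pi(j,\alpha)}=\phi_j(u)\,(h_j+h_{\pi(j,\alpha)}).
\end{equation}

\begin{lemma}\label{lem:hide}
Let $\mathcal E$ be the event that all $|h_j|$ and $|\xi'_t|$ are at most $R/2$, so that $\Pr[\mathcal E]\ge1-\delta$. There is an efficiently computable map $\Psi$, not depending on $b$, such that on $\mathcal E$,
\[
F_b(z,g,\xi)=\Psi\bigl(z,h,(\phi_t(u)\omega_t)_{t\in\mathcal T}\bigr).
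\]
\end{lemma}

\begin{proof}
By \eqref{eq:gauge}, the arguments of $\Psi$ determine the coordinates of types (a) and (b). By \eqref{eq:active} and the evenness of $\psi$, the coordinates of an active edge equal $\psi(K(h_j+h_{\pi(j,\alpha)}),|Z_{i(j)}|-a)$. For an inactive edge, the second argument of $\psi$ is $-|Z_{i(j)}|-a\le-KR$. On $\mathcal E$ the first has magnitude at most $KR$. So these coordinates vanish, and we let $\Psi$ set them to zero.
\end{proof}

\begin{lemma}\label{lem:sim}
There is a map $\Sim$ satisfying Part 1 of Theorem \ref{thm:embed}.
\end{lemma}

\begin{proof}
On input $(u,y)$, draw a standard Gaussian $z$ conditioned on $\sgn(z)=u$, draw independent standard Gaussians $h,\xi'$, and form $\omega_t=h_t+\sigma\xi'_t$. If $\sigma=0$, output $\Psi(z,h,(y_t\omega_t)_t)$. In this case $y_t=\phi_t(u)$, so Lemma \ref{lem:hide} finishes the proof.

Suppose $\sigma>0$. Given $h_t$, the density of $\omega_t$ at $x$ is proportional to $\exp(-x^2/(2\sigma^2)+h_tx/\sigma^2)$. Hence, given $z$, $h$ and all $|\omega_t|$, the signs $\sgn(\omega_t)$ are independent with means
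\[
\lambda_t=\tanh(h_t|\omega_t|/\sigma^2).
\]
On $\mathcal E$ we have $|\lambda_t|\le R^2(1+\sigma)/(4\sigma^2)\le\theta$. If some $|\lambda_t|>\theta$, which has probability at most $\delta$, output zero. Otherwise draw independent signs $\epsilon'_t$ with means $\lambda_t/\theta$, and output $\Psi(z,h,(y_t\epsilon'_t|\omega_t|)_t)$.

For $(u,y)\sim P^\theta_b$ we have $y_t\epsilon'_t=\phi_t(u)\epsilon_t\epsilon'_t$. Given $z$, $h$ and all $|\omega_t|$, the signs $\epsilon_t\epsilon'_t$ are independent with means $\lambda_t$. So the output is within total variation distance $\delta$ of $\Psi(z,h,(\phi_t(u)\omega_t)_t)$. Lemma \ref{lem:hide} costs a further $\delta$.
\end{proof}

\subsection{Decoding Perturbed Samples}

\begin{lemma}\label{lem:dec}
There is an efficiently computable map $\Dec$, not depending on $b$, with the following property. With probability at least $0.995$ over $(z,g,\xi)$, every $x$ with $\|x-F_b(z,g,\xi)\|_\infty\le1$ satisfies
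\[
\Dec(x)=\bigl(u,(\phi_t(u)\sgn(h_t\omega_t))_{t\in\mathcal T}\bigr).
\]
\end{lemma}

\begin{proof}
Consider the event that all $d$ quantities $|z_i|$, $|g_j|$, $|g_t+\sigma\xi_t|$ exceed $8/K$, and that all $|z_i|\le R$. It fails with probability at most $8d/K+\delta\le0.005$. We describe $\Dec$ and check it on this event. Ties are broken arbitrarily, so $\Dec$ is defined on all of $\R^{d'}$.

Subtracting paired coordinates of type (a) gives each of the linear forms to within $2$. Each form has magnitude above $8$, so we obtain $u$, $\sgn(h_0)$ and all $\sgn(g_t+\sigma\xi_t)$.

For $j=1,\dots,m$, let $(j,\alpha)$ be the active edge and let $p=\pi(j,\alpha)$. Choose the $a\in\mathcal A$ nearest to our estimate of $|Z_{i(j)}|$. As $|Z_{i(j)}|\in[KR,K^2R^2]$, we have $\bigl||Z_{i(j)}|-a\bigr|\le3$. By \eqref{eq:active} and the Lipschitz property of $\psi$, coordinate $(j,\alpha,a)$ of $x$ is within $7$ of
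\[
K|h_j+h_p|=K\max(|h_j|,|h_p|)+\sgn(h_jh_p)\,K\min(|h_j|,|h_p|).
\]
The coordinates of type (b) give the first term on the right to within $1$. We thus know the second term to within $8$. Its magnitude exceeds $8$, so we obtain $\sgn(h_jh_p)$. As $p<j$, we obtain $\sgn(h_j)$ by induction.

Output $u$ and the signs $\sgn(h_t)\sgn(g_t+\sigma\xi_t)$. By \eqref{eq:gauge} these have the claimed values.
\end{proof}

\subsection{Proof of Theorem \ref{thm:embed}}

\begin{proof}
Part 1 is Lemma \ref{lem:sim}. For Part 2, the signs $\sgn(h_t\omega_t)$ are independent of each other and of $u$. Each equals $1$ if $\sigma|\xi'_t|<|h_t|$, and is unbiased otherwise. Its mean is therefore $\Pr[\sigma|\xi'_t|<|h_t|]$, which equals $\mu$ by rotational invariance. So the right side in Lemma \ref{lem:dec} has law $P_b^\mu$. Under any coupling of $X\sim Q$ with $F_b(z,g,\xi)$, it differs from $\Dec(X)$ with probability at most $\Pr[\|X-F_b(z,g,\xi)\|_\infty>1]+0.005$. Take the infimum over couplings.
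\end{proof}

\section{Cryptographic Lower Bound}\label{sec:lpn}

We now allow arbitrary efficient learners, under the usual decisional form of LPN.

\begin{assumption}\label{ass:lpn}
There is a rational constant $\eta\in(0,1/2)$ for which no randomized polynomial-time algorithm distinguishes, with non-negligible advantage, independent samples $(a,a^\top s+e)$ from uniform elements of $\F_2^{n+1}$. Here $s\in\F_2^n$ is uniform and chosen once, each $a\in\F_2^n$ is uniform, and each $e$ is Bernoulli$(\eta)$.
\end{assumption}

The learner receives samples rounded to the nearest multiple of $2^{-p}$, for a polynomially bounded $p$ of its choice. It outputs a \emph{sampler}, meaning a Boolean circuit that maps uniform bits to a rational vector. Since $\Delta$ ignores $\ell_\infty$ errors up to $1$, the theorem also covers continuous hypotheses that are close in total variation and can be sampled to that accuracy.

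\begin{theorem}\label{thm:lpn}
Under Assumption \ref{ass:lpn}, there is a family of positive networks of size two, with $\poly(d)$ outputs and $\poly(d)$-bounded integer weights, for which no polynomial-time algorithm does the following: given samples from the pushforward $D$ of any member, output with probability at least $1/2$ a sampler for some $Q$ with $\Delta(Q,D)\le0.99$.
\end{theorem}

\begin{proof}
\emph{The family.} Let $L=n^7$, and identify bits with signs. The variables of the program are the bits of $v,r_1,\dots,r_L\in\F_2^n$. For each $t\in[L]$ there is a chain of $n^2$ blocks, leading from a start node to node $0$. Block $(i,j)$ has two nodes. The first reads $(r_t)_i$, and leaves the block on $0$ or moves to the second node on $1$. The second reads $v_j$ and leaves the block in either case. For a matrix $B\in\F_2^{n\times n}$, give the second node's edge for $v_j=1$ the sign $(-1)^{B_{ij}}$, and give all other edges the sign $1$. Chain $t$ then computes $(-1)^{r_t^\top Bv}$.

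Apply Theorem \ref{thm:embed} with $\theta=1-2\eta$, $R=n$ and $\sigma=n^3$, which is allowed for large $n$. Index the resulting distributions by $B$. We have $d=\Theta(n^9)$, $\delta=e^{-\Omega(n^2)}$ and $\mu\ge1/(2\sigma)$.

\emph{The distinguisher.} Suppose a learner as in the statement runs in time $N=\poly(n)$. We stop it after $N$ steps on any input. Let $\ell=\lceil\log_2(2N)\rceil$, which is at most $n$ for large $n$. Identify $\F_2^n$ with the field $\F_{2^n}$. For $w\in\F_2^\ell$, let $M_w$ be the matrix of multiplication by $w$, padded with zeros. The map $w\mapsto M_w$ is linear, and $M_w$ is invertible for $w\ne0$.
\begin{enumerate}
\item Draw uniform $B'\in\F_2^{n\times n}$, $H\in\F_2^{\ell\times n}$ and $v^1,\dots,v^N\in\F_2^n$. Reject if some $Hv^i=0$.
\item For each $i\in[N]$ and $t\in[L]$, take a new challenge sample $(a,c)$ and set
\[
r^i_t=(M_{Hv^i}^\top)^{-1}a,\qquad y^i_t=(-1)^{c+(r^i_t)^\top B'v^i}.
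\]
\item Run the learner on the $N$ samples $\Sim(v^i,r^i,y^i)$, rejecting if it returns no sampler. Draw one point from its sampler, and apply $\Dec$ to get $(v,r,y)$.
\item Accept if and only if $v\ne0$, $Hv=0$, the $r_t$ are distinct, and
\[
\sum_{t=1}^Ly_t(-1)^{r_t^\top B'v}\ge\frac L{4\sigma}.
\]
\end{enumerate}

\emph{Uniform challenge.} Given any outcome of Step 1 that is not rejected, the $(r^i,y^i)$ are independent and uniform. The acceptance probability is thus unchanged if we run Step 3 on uniform triples, and only afterwards draw $B'$ and $H$ and apply the tests of Steps 1 and 4. Fix $(v,r,y)$ with $v\ne0$ and distinct $r_t$. Then $Hv=0$ with probability $2^{-\ell}$. Independently, $B'v$ is uniform, so the sum in Step 4 has second moment $L$. By Markov's inequality, the acceptance probability is at most $2^{-\ell}\cdot16\sigma^2/L=2^{-\ell}\cdot16/n$.

\emph{LPN challenge.} Define the matrix $B$ by $Bx=B'x+M_{Hx}s$ for $x\in\F_2^n$. It is uniform and independent of $(H,s)$. In Step 2, $r_t^i$ is uniform and $a^\top s=(r^i_t)^\top M_{Hv^i}s$, so
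\[
y^i_t=(-1)^{(r^i_t)^\top Bv^i+e}.
\]
Also $B'v=Bv$ whenever $Hv=0$. The acceptance probability is thus unchanged if we draw $B$, run Step 3 on independent samples from $P_B^\theta$, and only afterwards draw $H$ and apply the tests of Steps 1 and 4, with $B$ in place of $B'$.

In this experiment the learner's input is within total variation distance $2N\delta$ of $N$ samples from $D_B$. So with probability at least $1/2-o(1)$, all $v^i$ are nonzero and $\Delta(Q,D_B)\le0.99$. Fix such $B$, $v^1,\dots,v^N$ and $Q$. The law of $(v,r,y)$ is then within total variation distance $0.995$ of $P_B^\mu$. Under $P_B^\mu$, the event
\[
v\notin\{0,v^1,\dots,v^N\},\qquad\text{the }r_t\text{ are distinct},\qquad\sum_ty_t(-1)^{r_t^\top Bv}\ge\frac L{4\sigma}
\]
fails with probability at most $(N+1+L^2)2^{-n}+e^{-n/32}$, by Hoeffding's inequality and $\mu\ge1/(2\sigma)$. Altogether, this event holds and all $v^i$ are nonzero with probability at least $0.0025-o(1)\ge0.002$.

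When that happens, $v$ and $v^i$ are linearly independent for each $i$. Hence
\[
\Pr_H[Hv=0\text{ and all }Hv^i\ne0]\ge2^{-\ell}(1-N2^{-\ell})\ge2^{-\ell-1}.
\]
The advantage is therefore at least $2^{-\ell}(0.001-16/n)=\Omega(1/N)$.

\emph{Precision.} Each coordinate produced by $\Sim$ equals zero or one of a constant number of nonconstant integer affine forms in its Gaussian variables. It thus lies within $\kappa$ of a rounding boundary with probability $O(2^p\kappa)$. Generating the Gaussians and the coin biases to polynomially many bits therefore changes the law of the rounded samples by at most $2^{-n}$ in total variation. So the distinguisher runs in polynomial time, contradicting Assumption \ref{ass:lpn}.
\end{proof}

\section{Hardness of Coarse Estimation With Unit Weights}\label{sec:four}

\begin{theorem}\label{thm:four}
There is an absolute constant $c>0$ such that for all large $d$ there is a finite family of positive networks $\R^d\to\R^{d'}$ of size four, with $d'=\Theta(d)$, for which the following holds. All parameters lie in $\{-1,0,1\}$, and each output depends on three inputs. Let $D$ be the pushforward of a uniformly random member. Against a suitable $\STAT(e^{-cd})$ oracle for $D$, the output $Q$ of any algorithm making at most $e^{cd}$ queries satisfies
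\[
\dtv(Q,D)\ge1-e^{-cd}\qquad\text{and}\qquad W_1(Q,D)\ge c\sqrt{d}
\]
with probability at least $1-e^{-cd}$.
\end{theorem}

By ignoring up to two inputs, we may assume $3\mid d$. Let $J$ be an absolute constant, fixed in Lemma \ref{lem:far}. We use a hypergraph on $[d]$ formed from $J$ partitions of $[d]$ into triples. It has $d'=Jd/3$ edges, counted with multiplicity. A set of edges is \emph{even} if it covers each vertex an even number of times.

\begin{lemma}\label{lem:even}
The partitions can be chosen so that every nonempty even set has more than $d/(69J)^2$ edges.
\end{lemma}

\begin{proof}
Cut $J$ independent uniform permutations of $[d]$ into consecutive triples. Any $t$ specified edges lie inside a given set of $r$ vertices with probability at most $(r/d)^{3t}$. An even set of $t$ edges covers at most $r=\lfloor3t/2\rfloor$ vertices. For $1\le t\le d/(69J)^2$, such a set therefore exists with probability at most
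\[
\binom{d'}t\binom dr\Bigl(\frac rd\Bigr)^{3t}\le\Bigl(\frac{eJd}t\Bigr)^te^{3t/2}\Bigl(\frac{3t}{2d}\Bigr)^{3t/2}\le\bigl(23J\sqrt{t/d}\bigr)^t\le3^{-t}.
\]
These bounds sum to less than $1$.
\end{proof}

Fix such a hypergraph. For $a\in\R^3$ and $\beta\in\{\pm1\}$, define the sum of four ReLUs
\[
\Gamma(a,\beta)=\sum_{\epsilon\in\{\pm1\}^3:\ \epsilon_1\epsilon_2\epsilon_3=\beta}\relu(\langle\epsilon,a\rangle-1).
\]
For $b\in\{\pm1\}^{d'}$ let $F_b(g)_e=\Gamma(g_e,b_e)$, where $g_e\in\R^3$ is the restriction of $g$ to the edge $e$. Let $D_b$ be the pushforward. Writing $a_i=|g_i|$ and $s_i=\sgn(g_i)$, and substituting $\epsilon_is_i$ for $\epsilon_i$, we get
\begin{equation}\label{eq:four}
F_b(g)_e=\Gamma(a_e,b_e\chi_e(s)).
\end{equation}
Let $D_*$ be the law of $(\Gamma(a_e,\beta_e))_e$, where $\beta\in\{\pm1\}^{d'}$ is uniform and independent of $a$.

\begin{lemma}\label{lem:var}
For uniform $b$, every query $f$ satisfies $\E_b(\E_{D_b}f-\E_{D_*}f)^2\le e^{-\Omega(d)}$.
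\end{lemma}

\begin{proof}
Let $f_a(\beta)=f((\Gamma(a_e,\beta_e))_e)$. The vector $s$ is uniform and independent of $a$. For a set $T$ of edges, $\E_s\prod_{e\in T}\chi_e(s)$ is $1$ if $T$ is even and $0$ otherwise. Expanding $f_a$ in its Fourier series and using \eqref{eq:four} gives
\[
\E_{D_b}f-\E_{D_*}f=\sum_{T\ne\emptyset\text{ even}}\chi_T(b)\,\E_a\widehat{f_a}(T).
\]
If $\|a_e\|_1\le1$, then $\Gamma(a_e,\pm1)=0$, so $f_a$ does not depend on $\beta_e$. Hence $\widehat{f_a}(T)$ vanishes outside the event $A_T$ that $\|a_e\|_1>1$ for all $e\in T$.

Some partition contributes at least $|T|/J$ edges to $T$, and these edges are disjoint. So $\Pr[A_T]\le p_0^{|T|/J}$, where $p_0=\Pr[\|a_e\|_1>1]<1$ is an absolute constant. By Lemma \ref{lem:even}, this is $e^{-\Omega(d)}$ uniformly over nonempty even $T$. Parseval's identity in $b$ and the Cauchy--Schwarz inequality now give
\[
\E_b(\E_{D_b}f-\E_{D_*}f)^2\le\sum_{T\ne\emptyset\text{ even}}\Pr[A_T]\,\E_a\widehat{f_a}(T)^2\le e^{-\Omega(d)}\,\E_a\sum_T\widehat{f_a}(T)^2\le e^{-\Omega(d)}.\qedhere
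\]
\end{proof}

\begin{lemma}\label{lem:far}
If $J$ is a large enough constant, then for every $Q$ and all but an $e^{-d}$ fraction of the $b$, we have $\dtv(Q,D_b)\ge1-e^{-\Omega(d)}$ and $W_1(Q,D_b)=\Omega(\sqrt{d'})$.
\end{lemma}

\begin{proof}
Call an edge $e$ \emph{sensitive} at $g$ if $|\Gamma(g_e,1)-\Gamma(g_e,-1)|\ge1$. At $g_e=(1,1,1)$ this difference is $2$. By continuity, an edge is sensitive at a Gaussian $g$ with some absolute probability $2p>0$. Let $\mathcal G$ be the set of $g$ with $\|g\|\le2\sqrt d$ and at least $pd'$ sensitive edges. Gaussian concentration, and Hoeffding's inequality within each partition, give $\Pr[g\notin\mathcal G]\le e^{-d/2}+Je^{-2p^2d/3}$.

Put $\rho=\sqrt p/96$ and $r=\sqrt{pd'}/8$. By the usual volume bound, $\mathcal G$ contains a $\rho\sqrt d$-net of size at most $(1+4/\rho)^d$. Each $\Gamma(\cdot,\beta)$ is $4\sqrt3$-Lipschitz and each vertex lies in $J$ edges, so $F_b$ is $\sqrt{48J}$-Lipschitz. Moving $g\in\mathcal G$ to the net thus changes $F_b(g)$ by at most $\rho\sqrt{48Jd}=r$.

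Fix $x\in\R^{d'}$ and a net point $g$. Over the choice of $b$, each sensitive edge independently satisfies $|F_b(g)_e-x_e|\ge1/2$ with probability at least $1/2$. By Hoeffding's inequality, at least $pd'/4$ of them do so, except with probability $e^{-pd'/8}$. In that case $\|F_b(g)-x\|\ge2r$.

Choose $J$ with $pJ/24\ge2+\ln(1+4/\rho)$, noting that $p$ and $\rho$ do not depend on $J$. Let $U_b$ be the set of points at distance less than $r$ from $F_b(\mathcal G)$. A union bound over the net gives $\Pr_b[x\in U_b]\le e^{-2d}$ for every $x$. Hence $\E_bQ(U_b)\le e^{-2d}$, and $Q(U_b)\le e^{-d}$ for all but an $e^{-d}$ fraction of the $b$. For such $b$, every coupling of $X\sim Q$ and $Y\sim D_b$ has $\|X-Y\|\ge r$ with probability at least $1-e^{-d}-\Pr[g\notin\mathcal G]$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Call $Q$ acceptable for $D_b$ if it violates one of the two inequalities in the theorem. For small enough $c$, Lemma \ref{lem:var} bounds the second moment by $e^{-5cd}$. By Markov's inequality, Lemma \ref{lem:sq} applies with $\tau=e^{-cd}$ and $p_1=e^{-3cd}$. Lemma \ref{lem:far} gives $p_2=e^{-d}$. Finally, $e^{cd}p_1+p_2\le e^{-cd}$ for large $d$.
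\end{proof}

\appendix

\section{Learning Networks of Size One}

An SQ algorithm cannot locate even a point mass exactly, so total variation is not a meaningful target for all networks of size one. In Wasserstein distance, and hence in $\Delta$, they are easy to learn. This shows that the size in Theorems \ref{thm:main} and \ref{thm:lpn} cannot be lowered.

\begin{theorem}\label{thm:one}
Let $D$ be the pushforward of a network $\R^d\to\R^n$ of size one with $W$-bounded weights, where $W\ge1$, and let $\varepsilon\in(0,1)$. There is an SQ algorithm, with running time and inverse tolerance $\poly(n,W,1/\varepsilon)$, that outputs a network $\R^n\to\R^n$ of size one whose pushforward $Q$ satisfies $W_1(Q,D)\le\varepsilon$.
\end{theorem}

The reason is that a single ReLU is monotone, and for monotone functions of Gaussians, pairwise moments control the joint law. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal.

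\begin{lemma}\label{lem:interp}
Let $\varphi_1,\dots,\varphi_n:\R\to\R$ be nondecreasing and $W$-Lipschitz, and let $\varphi$ apply them coordinatewise. Let $c_{ij}(r)=\E[\varphi_i(Z)\varphi_j(Z')]$, where $Z,Z'$ are jointly Gaussian with mean zero, variance one and correlation $r$. Then $c_{ij}$ is nondecreasing and $W^2$-Lipschitz. For all correlation matrices $\Sigma,\Sigma'$ and all $\nu>0$,
\[
W_1\bigl(\varphi(\calN(0,\Sigma)),\varphi(\calN(0,\Sigma'))\bigr)\le2\nu\sqrt n+\frac1\nu\sum_{i<j}|c_{ij}(\Sigma'_{ij})-c_{ij}(\Sigma_{ij})|.
\]
\end{lemma}

\begin{proof}
Mollification preserves the hypotheses and approximates each $\varphi_i$ uniformly. So we may assume that the $\varphi_i$ are smooth with bounded second derivatives. Let $Z^t\sim\calN(0,(1-t)\Sigma+t\Sigma')$. For a $C^2$ function $G$ whose derivatives up to order two grow at most polynomially, the Gaussian interpolation formula \cite[Section 7.2]{Ver18} states that
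\[
\E G(Z^1)-\E G(Z^0)=\sum_{i<j}(\Sigma'_{ij}-\Sigma_{ij})\int_0^1\E\,\partial_{ij}G(Z^t)\,dt.
\]
There are no diagonal terms because the diagonals agree. Taking $G(z)=\varphi_i(z_i)\varphi_j(z_j)$ gives
\begin{equation}\label{eq:price}
c_{ij}(\Sigma'_{ij})-c_{ij}(\Sigma_{ij})=(\Sigma'_{ij}-\Sigma_{ij})\int_0^1\E[\varphi_i'(Z^t_i)\varphi_j'(Z^t_j)]\,dt.
\end{equation}
The integrand lies in $[0,W^2]$, which proves the first claim.

For a $1$-Lipschitz $f$, let $f_\nu(x)=\E f(x+\nu g)$ with $g\sim\calN(0,\Id_n)$. Then $|f-f_\nu|\le\nu\sqrt n$, and $|\partial_{ij}f_\nu(x)|=\nu^{-1}|\E[g_j\,\partial_if(x+\nu g)]|\le1/\nu$. So $G=f_\nu\circ\varphi$ satisfies $|\partial_{ij}G(z)|\le\varphi_i'(z_i)\varphi_j'(z_j)/\nu$ for $i\ne j$. Insert this in the interpolation formula, compare with \eqref{eq:price}, and apply Kantorovich duality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
A sample $X\sim D$ can be written as $X_i=\varphi_i(Z_i)$, where $Z\sim\calN(0,\Sigma)$ for a correlation matrix $\Sigma$. Here each $\varphi_i$ has the form $z\mapsto s\relu(saz+b)$ with $s=\pm1$, $0\le a\le W$ and $|b|\le W$. Such functions are nondecreasing and $W$-Lipschitz. Under $\calN(0,1)$ they have $L^2$ norm at most $2W$ and $L^4$ norm $O(W)$. Let $\delta=(\varepsilon/(7n^2))^2$.

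\emph{Marginals.} For a parameter $\kappa\in(0,1)$, let $B=W^2/\kappa$. Query $\Pr[X_i\le t]$ with tolerance $\kappa/B$ on a grid of mesh $\kappa$ in $[-B,B]$. By monotonicity and Chebyshev's inequality, this determines the distribution function of $X_i$ to within $O(\kappa)$ in $L^1(\R)$.

For two nondecreasing functions of a standard Gaussian, the $L^1(\R)$ distance between their distribution functions equals their $L^1$ distance under $\calN(0,1)$. A search over a $\kappa$-grid of parameters $(s,a,b)$ therefore finds $\widehat\varphi_i$ of the above form with $\|\widehat\varphi_i-\varphi_i\|_1=O(\kappa)$. H\"older's inequality gives $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$. So some $\kappa=\poly(\delta/W)$ ensures $\|\widehat\varphi_i-\varphi_i\|_2\le\delta/(4W)$.

\emph{Correlations.} Define $c_{ij}$ from the $\widehat\varphi_i$. By Cauchy--Schwarz, $|c_{ij}(\Sigma_{ij})-\E X_iX_j|\le\delta$. By querying $X_iX_j$ truncated at $O(W^4/\delta)$, obtain $M_{ij}$ within $\delta$ of $\E X_iX_j$. Since $c_{ij}$ is monotone and Lipschitz, numerical integration yields an interval $I_{ij}\subseteq[-1,1]$ with
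\[
\{r:|c_{ij}(r)-M_{ij}|\le3\delta\}\subseteq I_{ij}\subseteq\{r:|c_{ij}(r)-M_{ij}|\le4\delta\}.
\]
Consider the convex set of correlation matrices whose $(i,j)$ entry lies in $I_{ij}$ for all $i<j$. With $\lambda=\delta/(2W^2)$, it contains every symmetric matrix with unit diagonal that is entrywise within $\lambda/n$ of $(1-\lambda)\Sigma+\lambda\Id$. So the ellipsoid method finds a member $\widehat\Sigma$ in polynomial time, and $|c_{ij}(\widehat\Sigma_{ij})-c_{ij}(\Sigma_{ij})|\le6\delta$.

Let $Q=\widehat\varphi(\calN(0,\widehat\Sigma))$, which is the pushforward of the size-one network $g\mapsto\widehat\varphi(\widehat\Sigma^{1/2}g)$. Replacing $\varphi$ by $\widehat\varphi$ costs at most $\delta\sqrt n$ in $W_1$. Lemma \ref{lem:interp} with $\nu=\sqrt\delta$ then gives
\[
W_1(Q,D)\le\delta\sqrt n+2\sqrt{\delta n}+3n^2\sqrt\delta\le6\varepsilon/7.
\]
The remaining $\varepsilon/7$ covers the error in computing $\widehat\Sigma^{1/2}$ to inverse-polynomial accuracy.
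\end{proof}

\end{document}
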